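# A SUPERLINEAR LOWER BOUND ON EXCHANGE TESTS FOR THE INVERSE MATROID PROBLEM UNDER THE WEIGHTED SUM-TYPE HAMMING DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse matroid problem asks for a cheapest change of utilities that makes a given base $B$ optimal. An exchange test is an independence query with one element outside $B$. We prove that, under the weighted sum-type Hamming distance, a randomized algorithm using exchange tests needs $\Omega((n/\log^2 n)^{6/5})$ of them on matroids of rank $n$ with $2n$ elements. The hard instances have penalties of $O(n^{1/5}\log n)$ bits. The bound extends to rank queries with at most $\sqrt n$ elements outside $B$, when each such element costs one unit. It also holds for minimum weighted bipartite node cover in Nisan's demand query model. By contrast, linearly many exchange tests solve the bottleneck-type problem.

*Mathematics Subject Classification:* 90C27, 68Q17, 05B35.

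*Key words:* matroids, inverse problems, Hamming distance, query complexity, demand queries.

## 1 Introduction

Let $M=(S,\mathcal J)$ be a matroid with a base $B$, and put $m=|S|$ and $n=|B|\ge1$. Each element $i$ has a utility $c_i\ge 0$, bounds $0\le l_i\le c_i$ and $u_i\ge0$, and a penalty $w_i\ge0$. The inverse matroid (IM) problem concerns the vectors $\mathbf d$ with two properties:

- (I) $B$ has maximum total utility with respect to $\mathbf d$.
- (II) $c_i-l_i\le d_i\le c_i+u_i$ for all $i\in S$.

The sum-type problem minimizes the total penalty of the elements with $d_i\neq c_i$. The bottleneck-type problem minimizes the largest such penalty, taken to be $0$ if nothing changes.

The *exchange graph* joins $i\in B$ to $j\notin B$ when $(B\setminus\{i\})\cup\{j\}$ is a base. By [1, Theorem 1], property (I) is equivalent to

$$d_j\le d_i\quad\text{for every edge } ij \text{ with } i\in B,\ j\notin B. \tag{1}$$

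From this, Aman, Hassanpour and Tayyebi [1] obtained running times $O(n^3m)$ and $O(mn\log m)$ for the two problems, given a unit-time independence oracle. Both algorithms use the whole exchange graph, which takes $n(m-n)$ queries to read.

The usual way to avoid reading that graph is the *exchange test*. For $T\subseteq B$ and $j\notin B$, the set $(B\setminus T)\cup\{j\}$ is independent exactly when $j$ has a neighbour in $T$. More generally, we call $|X\setminus B|$ the *width* of a query $X$, so that exchange tests have width one.

In this article, we ask whether such tests can make the algorithms of [1] nearly linear. For the sum-type problem the answer is no, even with randomization, full adaptivity and unlimited computation. Let $m=2n$ and $\log^2n\le L\le\gamma(n/\log^2n)^{1/5}$, where $\gamma>0$ is a small constant. We give integer penalties of size $n^{O(L)}$ for which any algorithm making rank queries of width at most $\sqrt n$ needs total width $\Omega(nL/\log^2n)$. Thus, in this range and up to logarithmic factors, the lower bound grows linearly with the bit length of the penalties. For rank queries the width matters: $O(n\log^2n)$ queries of unrestricted width solve the same instances.

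Section 2 reviews earlier work. Section 3 proves the lower bound. Section 4 shows that $2m$ exchange tests solve the bottleneck-type problem, and Section 5 concludes. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

## 2 Literature review

He, Zhang and Yao [12] reduced the inverse spanning tree problem under the sum-type Hamming distance to weighted bipartite node cover, and [1] extended the reduction to matroids. Later papers treat the bottleneck-type distance for general set systems [6] and inverse matroid problems with subset constraints [5]. We know of no published superlinear query lower bound for the problems of [1].

Binary search with exchange tests is a main tool in the matroid intersection algorithms of Chakrabarty et al. [9]. Aprile and Ronco [2] used it to find the components of a matroid with $O(m\log m)$ queries, where earlier methods read the whole exchange graph. Blikstad et al. [8] proved a deterministic $\Omega(m\log m)$ lower bound for matroid intersection. Banihashem et al. [4] proved lower bounds for oracles whose cost depends on the size of the queried set. In our model the elements of $B$ are free.

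Nisan [15] introduced the demand query model for bipartite graphs. A query names a left node and an ordering of the right nodes, and returns the first neighbour in that ordering. He found a maximum matching with $O(n^{3/2})$ queries and asked for the true complexity. Blikstad et al. [7] gave nearly linear algorithms for two-party communication and for queries asking whether two node sets are joined by an edge. They noted that the known approaches to demand query lower bounds therefore cannot be used, the best such bound being $\Omega(n)$. The stronger bounds of [15] and of Mehra, Mukhopadhyay and Shah [14] restrict the number of rounds. To our knowledge, Corollary 1 below is the first polynomially superlinear bound for a bipartite cover or flow problem in this model with unlimited adaptivity. It needs large weights, so it does not answer Nisan's unweighted question.

Several of our ingredients are known. We work with the closure problem of Picard [16]. Simulating a computation by geometrically decreasing weights goes back to Goldschlager, Shaw and Staples [10]. The closest construction is that of Assadi, Chen and Khanna [3], who hid a chain of pointers in a weighted minimum cut to prove lower bounds for a limited number of passes or rounds. Their successive pointers occupy successive layers of nodes. We make all pointers use the same nodes, so that even a fully adaptive algorithm must examine these nodes many times. Disclosing heavily queried objects for free is a standard device, and similar ones appear in [14, 15].

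## 3 Lower bound under the sum-type Hamming distance

Throughout this section,

$$c_i=1\ \ (i\in B),\qquad c_j=2\ \ (j\notin B),\qquad \mathbf l=\mathbf u=\mathbf 1. \tag{2}$$

By (1), the changed elements must cover every edge of the exchange graph. Conversely, any node cover gives a feasible vector: raise its elements in $B$ to $2$ and lower its other elements to $1$. Hence the optimal value is the minimum weight of a node cover.

Let $V$ be a set of $n$ binary variables $y_v$, subject to constraints of the form $y_v\le y_{v'}$. Put $B=\{v^-:v\in V\}$ and $S\setminus B=\{v^+:v\in V\}$. Join $v^-$ to $v^+$ for every $v$, and join $v^-$ to $v'^+$ for every constraint $y_v\le y_{v'}$. Call $X\subseteq S$ independent if $X\setminus B$ can be matched into $B\setminus X$. This defines a transversal matroid whose exchange graph is the graph just described. The rank of $X$ is $|X\cap B|$ plus the size of a maximum matching between $X\setminus B$ and $B\setminus X$.

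**Lemma 1.** *Let $\mathbf g\in\mathbb Z^V$ and $W>\sum_v|g_v|$. Give $v^-$ the penalty $W$ and $v^+$ the penalty $W+g_v$. Then the optimal value of the sum-type problem is $nW+\min\mathbf g\cdot\mathbf y$, taken over the binary vectors that satisfy the constraints.*

*Proof.* A cover contains $v^-$ or $v^+$ for every $v$. If it contains both for some $v$, it is heavier than the cover $B$, whose weight is $nW$. For a set containing exactly one element of each pair, put $y_v=1$ when it contains $v^+$. This set is a cover exactly when $\mathbf y$ satisfies the constraints, and its weight is $nW+\mathbf g\cdot\mathbf y$. $\square$

We now construct a random system of constraints. Its optimal solution will follow a chain of $L$ pointers, each encoded by the absence of a few edges.

**Parameters.** Let $n$ be large, and let $L$ be an integer with

$$\log^2n\le L\le\gamma\,(n/\log^2n)^{1/5}. \tag{3}$$

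Put $r=\lceil2\log n\rceil$. Let $A$ be the largest multiple of $8L^2$ with $50r^2L^2A\le n$, and put $\mu=A/L^2$. If $\gamma$ is small enough, then

$$A\ge \frac{n}{100r^2L^2},\qquad A\ge L^3,\qquad A\ge n^{0.59}. \tag{4}$$

**Variables.** Take $4rL$ disjoint *regions*. Each region consists of $L$ *blocks*, each block of $r$ *strips*, each strip of $6L^2$ *buckets*, and each bucket of $\mu$ *points*. Thus there are $4rL^2$ blocks, a block has $h=6rL^2$ buckets, and a strip has $6A$ points. We identify variables with their values. The variables are:

- the points $x$;
- $p(\tau,a)$, for $\tau\in[L+1]$ and $a\in[A]$;
- the *triggers* $t(\tau,a,R)$, for $\tau\in[L]$, $a\in[A]$ and each region $R$;
- $z(\tau,\beta)$ and $q(\tau,U)$, for $\tau\in[L]$, each block $\beta$ and each bucket $U$.

Their number is
$$24r^2L^2A+(L+1)A+4rL^2A+4rL^3+24r^2L^5\le50r^2L^2A.$$
We add unused variables to bring the total to $n$.

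**Random choices.** The following choices are independent.

- For each $\tau\in[L]$, $\sigma_\tau$ is a uniform permutation of $[A]$.
- For each $\tau\in[L]$ and $b\in[A]$, the *code* $P_\tau(b)$ is the set of blocks obtained by $r$ independent uniform draws.
- For each $\tau\in[L]$, $a\in[A]$ and strip $s$, $\varphi(\tau,a,s)$ is a uniform point of $s$.

We call $(\tau,a,s)$ a *link*. It joins the trigger $t(\tau,a,R)$, where $R\supseteq s$, to the point $\varphi(\tau,a,s)$. It is *missing* if the block containing $s$ belongs to $P_\tau(\sigma_\tau(a))$, and *present* otherwise. At most $r^2LA$ links are missing.

**Constraints.** We impose

$$\begin{aligned}
t&\le x &&\text{if a present link joins } t \text{ to } x,\\
t(\tau,a,R)&\le p(\tau,a),\\
x&\le q(\tau,U)&&\text{if } x\in U,\\
z(\tau,\beta)&\le q(\tau,U)&&\text{if } U\subseteq\beta,\\
p(\tau+1,b)&\le z(\tau,\beta)&&\text{if }\beta\notin P_\tau(b),\\
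p(\tau+1,b)&\le z(\tau',\beta)&&\text{if }\tau'>\tau\text{ and the region of }\beta\text{ contains a block of }P_\tau(b).
\end{aligned} \tag{5}$$

The codes will be public, so only the first line is hidden from an algorithm.

Put $a_1=1$ and $a_{\tau+1}=\sigma_\tau(a_\tau)$. A region is *fresh at $\tau$* if it contains no block of any $P_{\tau'}(a_{\tau'+1})$ with $\tau'<\tau$.

**Lemma 2.** *With probability $1-o(1)$, all of the following hold.*

- (E1) *For each $\tau$, every block belongs to at most $\mu$ of the codes $P_\tau(b)$.*
- (E2) *For each block $\beta$ and $\tau\in[L]$, the $r\tau$ points $\varphi(\tau',a_{\tau'},s)$ with $\tau'\le\tau$ and $s\subseteq\beta$ occupy more than $r(\tau-1)$ buckets.*
- (E3) *For each $\tau\in[L]$ and $b\ne a_{\tau+1}$, some block of $P_\tau(a_{\tau+1})\setminus P_\tau(b)$ lies in a region fresh at $\tau$.*
- (E4) *For $1\le k\le\sqrt n$, any set of at most $k$ points is joined to any set of at most $k$ triggers by fewer than $25k$ links.*

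*Proof.* (E1) A block belongs to a given code with probability at most $1/(4L^2)$. For a fixed $\tau$ and block, the failure probability is therefore at most $\binom A\mu(4L^2)^{-\mu}\le(e/4)^\mu$. There are at most $n$ such pairs, and $\mu\ge L\ge\log^2n$.

(E2) Fix the permutations and a block, and expose its $rL$ points $\varphi(\tau',a_{\tau'},s)$ in order of $\tau'$. Each falls into an already occupied bucket with conditional probability at most $1/(6L)$. Failure requires $r$ such repetitions, which has probability at most $\binom{rL}{r}(6L)^{-r}\le2^{-r}\le n^{-2}$. There are at most $n$ blocks.

(E3) Fix the permutations, the codes with index below $\tau$, and $P_\tau(b)$. At most $rL^2+r$ blocks lie in $P_\tau(b)$ or in a region that is not fresh at $\tau$. These are at most half of all blocks, so all draws for $P_\tau(a_{\tau+1})$ fall among them with probability at most $2^{-r}$. There are at most $LA\le n$ pairs $(\tau,b)$.

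(E4) Any $25k$ prescribed trigger–point pairs are all joined by links with probability at most $(6A)^{-25k}$. By (4), the failure probability for a given $k$ is at most
$$n^{2k}\binom{k^2}{25k}(6A)^{-25k}\le\big(n^2(k/A)^{25}\big)^k\le n^{-k/4}.$$
The sum over $k$ is $o(1)$. $\square$

**Penalties.** Define the following linear forms, where $\tau\in[L]$:

$$\begin{aligned}
F_0&=-p(1,1)+\sum_{a\ne1}p(1,a),\\
F_{3\tau-2}&=-\sum_{a,R}t(\tau,a,R),\\
F_{3\tau-1}&=\sum_\beta\Big(2\sum_{U\subseteq\beta}q(\tau,U)-\big(2h-2r(\tau-1)-1\big)z(\tau,\beta)\Big),\\
F_{3\tau}&=-\sum_bp(\tau+1,b),\\
F_{3L+1}&=\sum_b b\,p(L+1,b).
\end{aligned}$$

The absolute values of the coefficients of each form sum to at most $n^2$. Put $\Lambda=n^2+1$, and apply Lemma 1 with
$$\mathbf g\cdot\mathbf y=\sum_{i=0}^{3L+1}\Lambda^{3L+1-i}F_i,\qquad W=\Lambda^{3L+2}.$$
The penalties are positive integers of size $n^{O(L)}$ and do not depend on the random choices. Minimizing $\mathbf g\cdot\mathbf y$ is the same as minimizing $(F_0,F_1,\dots)$ lexicographically.

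**Lemma 3.** *If (E2) and (E3) hold, then the optimal value of the sum-type problem is congruent to $a_{L+1}$ modulo $\Lambda$.*

*Proof.* Consider an assignment to the variables of $F_0,\dots,F_i$. It extends to a solution of (5) if and only if

- (a) it satisfies the constraints between assigned variables, and
- (b) no present link joins an assigned trigger of value $1$ to a point of a bucket $U$ for which some $q(\cdot,U)$ is assigned $0$.

Necessity is clear. For sufficiency, give the unassigned variables $p,t$ the value $0$ and the unassigned variables $z,q$ the value $1$. Give a point the value $1$ exactly when a present link joins it to a trigger of value $1$. Every line of (5) then holds.

We minimize the forms in order, subject to (a) and (b), and show that each has a unique minimizing assignment. We prove by induction on $\tau$ that, after $F_{3\tau-3}$:

- for $\tau'\le\tau$, $p(\tau',a)=1$ exactly when $a=a_{\tau'}$;
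- for $\tau'<\tau$ and $R$ fresh at $\tau$, $t(\tau',a,R)=1$ exactly when $a=a_{\tau'}$, and $q(\tau',U)=1$ for all $U\subseteq R$.

The form $F_0$ gives the case $\tau=1$. Assume the statement for some $\tau\le L$.

The variables of $F_{3\tau-2}$ are subject only to individual upper bounds, and each takes its largest allowed value. Condition (b) imposes nothing in a region $R$ fresh at $\tau$. In such a region, $t(\tau,a,R)=1$ exactly when $a=a_\tau$.

The minimization of $F_{3\tau-1}$ separates over blocks. Call a bucket *hit* if a present link joins one of its points to an assigned trigger of value $1$. By the last line of (5), $z(\tau,\beta)$ is forced to be $1$ exactly when the region of $\beta$ is not fresh at $\tau$. If $z(\tau,\beta)=1$, then all $q(\tau,U)$ in the block equal $1$, and the block contributes $2r(\tau-1)+1$. If $z(\tau,\beta)=0$, the unique best choice sets $q(\tau,U)=1$ only on the hit buckets, and the block contributes twice their number.

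Let $\beta$ lie in a region fresh at $\tau$. The links from assigned triggers of value $1$ into $\beta$ are the links $(\tau',a_{\tau'},s)$ with $\tau'\le\tau$ and $s\subseteq\beta$. Those with $\tau'<\tau$ are present, by freshness. There are two cases.

- If $\beta\in P_\tau(a_{\tau+1})$, the links with $\tau'=\tau$ are missing. At most $r(\tau-1)$ buckets are hit, so $z(\tau,\beta)=0$.
- Otherwise all these links are present. By (E2), at least $r(\tau-1)+1$ buckets are hit, so $z(\tau,\beta)=1$.

Thus $z(\tau,\beta)=0$ exactly for the blocks of $P_\tau(a_{\tau+1})$ in regions fresh at $\tau$. In particular, $q(\tau,U)=1$ throughout every region fresh at $\tau+1$.

Finally, $F_{3\tau}$ sets $p(\tau+1,b)=1$ exactly when $P_\tau(b)$ contains all blocks with $z(\tau,\beta)=0$. This holds for $b=a_{\tau+1}$, and by (E3) for no other $b$. The induction is complete.

At the optimum we therefore have $F_{3L+1}=a_{L+1}$. All other terms of $nW+\mathbf g\cdot\mathbf y$ are multiples of $\Lambda$. $\square$

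It remains to show that $a_{L+1}$ is hard to find. For this purpose we replace the oracle by a referee who answers *probes* and discloses some extra information.

Call a pair $(\tau,a)\in[L]\times[A]$ an *entry* of *layer* $\tau$. It is the entry of all links $(\tau,a,s)$, and it is *on the path* if $a=a_\tau$. To *open* it is to announce $a$ and $\sigma_\tau(a)$; until then it is *closed*. A value $b$ is *unused* in layer $\tau$ if it is not the image of an open entry of that layer. To *reveal* a link $\lambda$ is to announce $\varphi(\lambda)$. Initially nothing is open or revealed.

**Algorithm 1** (the referee).

**Input:** A probe, consisting of a point $x$ and an ordered list of triggers of its region. Let $s$ and $\beta$ be the strip and the block of $x$.

**Step 1:** Go through the links $\lambda=(\tau,a,s)$ of the listed triggers in order, skipping those already revealed or already compared with $x$. For each, make a *point comparison*: announce whether $\varphi(\lambda)=x$.

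- If so, reveal $\lambda$, call the probe *successful*, and go to Step 2.
- If not, and $\lambda$ has now had $3A$ comparisons, reveal $\lambda$ and continue with the list.

**Step 2:** Go through the links $(\tau,a,s)$ revealed in Step 1 and the values $b$ with $\beta\in P_\tau(b)$. If $(\tau,a)$ is closed, $b$ is unused in layer $\tau$, and the two have not been compared, make a *pointer comparison*: announce whether $\sigma_\tau(a)=b$. Immediately afterwards apply these rules in order.

- (i) If the answer is yes, open $(\tau,a)$.
- (ii) If $(\tau,a)$ has had $A/8$ pointer comparisons, open it.
- (iii) If $b$ has had $A/8$ pointer comparisons in layer $\tau$, open $(\tau,\sigma_\tau^{-1}(b))$.
- (iv) If at least $A/2$ entries of layer $\tau$ are open, open all of them.

**Output:** All the announcements.

After each probe, the announcements determine which of the revealed links are missing.

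Fix the codes and a deterministic probing strategy. Every announcement is a function of just one of the independent variables $\varphi(\lambda)$ and $\sigma_\tau$, and earlier announcements determine which function is evaluated. Given the announcements so far, these variables are therefore still independent, and each is uniform on its remaining possible values. Call a pair $(\tau,a)$ with $\tau\le L+1$ *reached* if it is obtained from $(1,1)$ by following open entries.

**Lemma 4.** *Just before any comparison, and between probes, the following bounds hold conditionally on the announcements.*

- (a) *A point comparison has answer yes with probability between $1/(6A)$ and $1/(3A)$.*
- (b) *If $b$ is unused in layer $\tau$, then $\Pr[\sigma_\tau(a)=b]\le4/A$ for every $a$, and $\Pr[a_{\tau+1}=b]\le4/A$.*
- (c) *If $(\tau,a)$ is not reached, then $\Pr[a_\tau=a]\le4/A$.*

*Proof.* (a) Between $3A$ and $6A$ points remain possible for the link, and $x$ is one of them.

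(b) We may assume that $(\tau,a)$ is closed. By rule (iv), more than $A/2$ entries of the layer are closed. By rules (ii) and (iii), each of $a$ and $b$ has had fewer than $A/8$ pointer comparisons in this layer.

Take a possible permutation $\sigma$ with $\sigma(a)=b$. There are at least $A/4$ closed entries $(\tau,a')$ such that $a$ has not been compared with $\sigma(a')$ and $a'$ has not been compared with $b$. Swapping the images of $a$ and $a'$ gives a possible permutation. The result determines $a'$, as the preimage of $b$, and hence determines $\sigma$. This proves the first bound. The second follows because $a_\tau$ depends only on earlier layers and so is independent of $\sigma_\tau$.

(c) Follow open entries backwards from $(\tau,a)$ as far as possible, ending at $(\tau',b)$. Since the maps are bijections, $a_\tau=a$ implies $a_{\tau'}=b$. If $\tau'=1$, then $b\ne1$ and the probability is $0$. Otherwise $b$ is unused in layer $\tau'-1$, and (b) applies. $\square$

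**Lemma 5.** *If the codes satisfy (E1), a strategy making at most $Q=AL^3/2000$ probes outputs $a_{L+1}$ with probability less than $1/4$.*

*Proof.* By averaging, we may assume that the strategy is deterministic. Let $C$, $D$ and $K$ count the point comparisons, the revealed links and the pointer comparisons, respectively. Let $C'$, $D'$ and $K'$ count only those whose entry is on the path and closed at the time. Let $K''$ count the pointer comparisons with $b=a_{\tau+1}$. We bound expectations by summing the conditional probabilities of Lemma 4 over the comparisons.

At most $Q$ point comparisons have answer yes, so Lemma 4(a) gives $\mathbb E\,C\le6AQ$. Also $D\le Q+C/(3A)$, and (E1) gives $K\le\mu D$. Hence, using Lemma 4(b) for $K''$,

$$\mathbb E\,K\le3\mu Q,\qquad \mathbb E\,K''\le\frac4A\,\mathbb E\,K\le\frac{12\mu Q}{A}. \tag{6}$$

No entry is opened during Step 1. At most one closed entry is reached, and a probe compares at most one of its links with $x$. Lemma 4(c) applies to all other closed entries. Therefore
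$$\mathbb E\,C'\le Q+\frac4A\,\mathbb E\,C\le25Q.$$

Whether an entry is on the path depends only on the permutations, so it is conditionally independent of the answer to a point comparison. Thus the expected number of links counted in $D'$ that are revealed by a yes is at most $\mathbb E\,C'/(3A)$. Every other link counted in $D'$ accounts for $3A$ comparisons counted in $C'$. Since $K'\le\mu D'$, we obtain

$$\mathbb E\,K'\le\mu\,\frac{2\,\mathbb E\,C'}{3A}\le\frac{17\mu Q}{A}. \tag{7}$$

We now count the entries on the path that each rule opens.

- Rule (i) opens at most $4\,\mathbb E\,K'/A$ in expectation, by Lemma 4(b) and the conditional independence of $a_\tau$ and $\sigma_\tau$.
- Rule (ii) opens at most $8K'/A$.
- Rule (iii) opens at most $8K''/A$.
- Rule (iv) opens at most one in each layer where it applies. Such a layer has at least $A/2$ entries opened by rules (i)–(iii). Over all entries, those rules open at most $(4+8+8)\,\mathbb E\,K/A$ in expectation. So rule (iv) contributes at most $40\,\mathbb E\,K/A^2$ in expectation.

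By (6) and (7), the expected total is at most
$$(12\cdot17+8\cdot12+40\cdot3)\frac{\mu Q}{A^2}=\frac{420\,Q}{AL^2}=0.21L.$$
Hence all $L$ entries on the path are opened with probability at most $0.21$. Otherwise no pair $(L+1,a)$ is reached, and by Lemma 4(c) the output is correct with conditional probability at most $4/A$. $\square$

**Lemma 6.** *If (E4) holds, any adaptive sequence of rank queries, each of width at most $\sqrt n$ and of total width $N$, can be answered with at most $27N+r^2LA$ probes.*

*Proof.* Consider a query $X$ of width $k\ge1$. We need a maximum matching between $Y=X\setminus B$ and $T=B\setminus X$. The only unknown edges are the edges $t^-x^+$ given by unrevealed present links.

Maintain a maximum matching of the known edges between $Y$ and $T$. Change it only along augmenting paths, so that matched nodes stay matched. Call $x^+\in Y$ *exhausted* once a probe of the point $x$ has been unsuccessful during this query. While some such $x^+$ is not exhausted and has no known unmatched neighbour in $T$, probe $x$ with all triggers $t$ of its region for which $t^-\in T$.

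All edges from an exhausted node into $T$ are known. When the process stops, consider a node of $Y$ reachable from an unmatched node of $Y$ by an alternating path of known edges. It has no known unmatched neighbour in $T$, since the matching is maximum among the known edges. So it is exhausted or does not come from a point, and in both cases all its edges into $T$ are known. Thus the full graph has no augmenting path, and the matching is maximum.

At most $k$ of these probes are unsuccessful. Each successful probe finds a new link, which is of one of three kinds.

- It is present and its end in $T$ is eventually matched. By (E4), there are fewer than $25k$ such links.
- It is present and its end in $T$ is never matched. Its point is then not probed again during this query, so there are at most $k$ such links.
- It is missing. This happens at most $r^2LA$ times over the whole sequence.

Summing over the queries proves the lemma. $\square$

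**Theorem 1.** *There is a constant $\gamma>0$ with the following property. For all large $n$ and all integers $L$ satisfying (3), there are positive integer penalties of size $n^{O(L)}$ on a set $S$ of $2n$ elements, and a subset $B$ of size $n$, for which the following holds with the data (2).*

*Suppose that a randomized algorithm makes rank or independence queries of width at most $\sqrt n$. Suppose also that, for every transversal matroid on $S$ with base $B$, it finds the optimal value of the sum-type problem with probability at least $2/3$. Then its worst-case total width is $\Omega(nL/\log^2n)$.*

*In particular, for the largest admissible $L$, an algorithm using only exchange tests needs $\Omega((n/\log^2n)^{6/5})$ of them.*

*Proof.* A rank query also answers the corresponding independence query. Suppose that the total width is always at most $AL^3/10^5$. Run the algorithm on the random instance, answering its queries as in Lemma 6. Abort if this needs more than $AL^3/2000$ probes, and otherwise output its answer modulo $\Lambda$.

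Since $L\ge\log^2n$, we have $r^2LA=o(AL^3)$. So the run is not aborted when (E4) holds. By Lemmas 2 and 3, the output is $a_{L+1}$ with probability at least $2/3-o(1)$. By Lemmas 2 and 5, this probability is at most $1/4+o(1)$, a contradiction. Finally, (4) gives $AL^3\ge nL/(100r^2)$. $\square$

**Corollary 1.** *For $L$ satisfying (3), computing the minimum weight of a node cover in a bipartite graph with $n$ nodes on each side and known integer weights of size $n^{O(L)}$ requires $\Omega(nL/\log^2n)$ demand queries, even with randomization and error $1/3$. By duality, the same holds for the maximum size of a $b$-matching with these weights as node capacities and no edge capacities.*

*Proof.* Use the exchange graph above, with $S\setminus B$ as the left side. Only queries at nodes $x^+$, for points $x$, need probes. To answer one, probe $x$ with the triggers of its region that precede its first known neighbour, in the given order. Repeat as long as the probe succeeds at a missing link. The first known neighbour is then the correct answer. Thus $N$ demand queries cost at most $N+r^2LA$ probes, and the proof of Theorem 1 applies. $\square$

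We close the section by showing that few rank queries suffice for these instances if the width is unrestricted. The argument combines the cutting plane approach of [7] with a lattice volume argument in the manner of Jiang [13], and we claim no novelty for the method. It uses Grünbaum's inequality [11]: a convex subset of a convex body that omits the centroid has at most $1-1/e$ times the volume of the body.

**Proposition 1.** *For the data (2), any matroid and any penalties, the sum-type problem can be solved deterministically with $O(m\log^2m)$ rank queries, if computation is free.*

*Proof.* Encode $Z\subseteq S$ by $y_j=1$ for $j\in Z\setminus B$, $y_i=1$ for $i\in B\setminus Z$, and zeros elsewhere. Then $Z$ is a cover exactly when $y_i\le y_j$ on every edge $ij$ with $i\in B$, and its weight is an affine function $\omega(\mathbf y)$. No edge joins $T\subseteq B$ to $Y\subseteq S\setminus B$ exactly when $(B\setminus T)\cup Y$ has rank $n-|T|$. So, by binary search, $O(\log m)$ queries either confirm a cover or find a violated edge.

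Keep the best confirmed cover, initially $B$. Let $\Pi$ be the convex hull of the binary vectors of strictly smaller weight that satisfy all edges found so far. If $\Pi$ is empty, the current cover is optimal.

Otherwise let $\bar{\mathbf y}$ be the centroid of $\Pi$. It is the average, over $\theta\in[0,1)$, of the indicator vectors of the sets $\{v:\bar y_v>\theta\}$. One of these vectors therefore has weight at most $\omega(\bar{\mathbf y})$, and we test it. Either it becomes the best cover, or we find an edge that $\bar{\mathbf y}$ also violates. In both cases the new $\Pi$ omits $\bar{\mathbf y}$.

The normalized volume of a $k$-dimensional lattice polytope is $k!$ times its volume relative to the integer lattice of its affine hull. It is a positive integer, at most $m!$ for $\Pi$. It does not increase on passing to a lattice polytope contained in $\Pi$, even one of lower dimension, because a pyramid with an integer apex has at least the normalized volume of its base. Each iteration that leaves $\Pi$ nonempty lowers its dimension or multiplies this volume by at most $1-1/e$. So there are $O(m\log m)$ iterations. $\square$

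## 4 Linear bounds under the bottleneck-type Hamming distance

We return to arbitrary utilities and bounds. Let $\theta_0=0$, and let $\theta_1\le\dots\le\theta_m$ be the sorted penalties. Obtain $\mathbf d^{(k)}$ from $\mathbf c$ by moving each element of penalty at most $\theta_k$ to its upper bound if it is in $B$, and to its lower bound otherwise.

As in [1, Lemma 4], a feasible vector of value at most $\theta_k$ exists exactly when $\mathbf d^{(k)}$ satisfies (1). An inequality of (1) that holds for $\mathbf d^{(k)}$ also holds for every larger index. Hence a single pass over $S\setminus B$ suffices.

**Algorithm 2.**

**Input:** An instance of the bottleneck-type problem.

**Step 1:** Set $k=0$, and leave all elements of $S\setminus B$ unmarked.

**Step 2:** If all of them are marked, output $\mathbf d^{(k)}$ and stop. Otherwise take an unmarked $j$ and put $T=\{i\in B:d^{(k)}_i<d^{(k)}_j\}$.

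**Step 3:** If $(B\setminus T)\cup\{j\}$ is dependent, mark $j$. Otherwise increase $k$ by one. If $k>m$, report infeasibility and stop; otherwise return to Step 2.

**Theorem 2.** *The bottleneck-type problem can be solved deterministically with at most $2m$ exchange tests. Any randomized algorithm with error at most $1/3$ needs at least $(m-n)/3$ independence queries, whatever their width.*

*Proof.* The index $k$ increases only when $\mathbf d^{(k)}$ is infeasible, and the inequalities at marked elements remain valid. So Algorithm 2 is correct. Each test marks an element or increases $k$, which gives at most $(m-n)+(m+1)\le2m$ tests.

For the lower bound, use (2) with unit penalties. Let $M_0$ be the matroid in which all elements outside $B$ are loops. Obtain $M_j$ by making $j\notin B$ parallel to an element of $B$. The optimal values are $0$ and $1$, respectively. Only queries with $X\setminus B=\{j\}$ can distinguish these two matroids. On $M_0$, the algorithm must therefore make such a query with probability at least $1/3$ for each $j$. $\square$

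## 5 Conclusion

The two problems of [1] differ polynomially in the number of exchange tests they require. For $m=2n$, the bottleneck-type problem needs $\Theta(n)$ tests, while the sum-type problem with unrestricted integer penalties needs $\Omega((n/\log^2n)^{6/5})$. Hence no algorithm based on exchange tests solves the sum-type problem in a nearly linear number of steps independent of the penalties. The same holds for weighted bipartite node cover with demand queries. We do not claim that the exponent $6/5$ is optimal. The proof gives no superlinear bound for polynomially bounded penalties, or for independence queries of unrestricted width.
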